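# A Superpolynomial Lower Bound for the Split Problem beyond Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Rafiq, Kang and Zhu solved the split common fixed point problem for Lipschitzian pseudocontractions. We ask whether the coefficient 1 in the inequality defining a pseudocontraction can be replaced by some $\kappa>1$ at polynomial cost. It cannot, even in finite dimension. For every $\kappa>1$ and large $d$, with Lipschitz constant $1+2d/(\kappa-1)$, halving the initial residual in $\mathbb R^d$ takes $d^{\,c\log d/(\log\log d)^2}$ evaluations in the worst case. The bound holds for randomized algorithms with exact function values and unlimited computation. It follows from the same bound for inverting a bi-Lipschitz bijection of $\mathbb R^d$ of distortion at most $d$.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose linear image lies in another. Censor and Segal [2] replaced the two sets by fixed point sets.

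**Problem 1.** Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $S:H_1\to H_1$ and $T:H_2\to H_2$. Find a point of
$$\Gamma=\{x\in\operatorname{Fix}(S):Ax\in\operatorname{Fix}(T)\}.$$

Directed operators were treated in [2], and demicontractive operators by Moudafi [3]. Yao, Rafiq, Kang and Zhu [4] then treated $L$-Lipschitzian operators satisfying
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\tag{1}$$
with $\kappa=1$, that is, pseudocontractions. Their algorithm converges strongly to the solution nearest to the starting point $u$.

Their proof also gives a polynomial rate. For example, take $T=I$, $L\ge1$, and their parameters $\varsigma=1/(3L)$, $\varrho=1/(4L)$. Inequalities (35), (39) and (49) of [4] yield
$$\min_{j\le N}\|x_j-Sx_j\|\le 12L\operatorname{dist}(u,\Gamma)/\sqrt N.\tag{2}$$

Can one go on to some $\kappa>1$ and keep a polynomial bound, at least if the bound may also depend on the dimension?

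For $\kappa>1$, inequality (1) says that $I-S$ is $\rho$-cohypomonotone with $\rho=(\kappa-1)/2$. Let $L'$ be the Lipschitz constant of $I-S$. Efficient methods were found for $\rho L'<1/2$ by Pethick et al. [5], for $\rho L'<1-1/e$ by Fan, Li and Chen [6], and for $\rho L'<1$ by Alacaoglu, Kim and Wright [7]; see also [8]. The lower bounds in [5, 8] concern particular iterations. Affine examples cannot answer our question, since $d+1$ evaluations determine an affine map of $\mathbb R^d$. The exponential lower bounds of Hirsch, Papadimitriou and Vavasis [9] and Babichenko [10] concern general Lipschitzian maps, without condition (1).

The purpose of this paper is to answer the question negatively for every $\kappa>1$ (Theorem 11). In our examples $I-S$ is a bi-Lipschitz bijection. Thus the solution is unique, a global linear error bound holds, and the residual has no other local minimum. To our knowledge, no superpolynomial lower bound for exact evaluations was known for such equations. Our examples need $\rho L'$ to grow with $d$, and we do not settle the case of bounded $\rho L'\ge1$.

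We use the theorem of [9, 10] as a black box. Making a map invertible by shears in auxiliary variables goes back to Klee [11]. Storing a vector in a redundant frame is in the spirit of Lyubarskii and Vershynin [12], and the counting in Lemma 7 is the Johnson bound of coding theory. Disclosing hidden data one piece at a time follows Nemirovsky and Yudin [13].

## 2. Definitions and Lemmas

**Definition 2.** An operator is *$\kappa$-pseudocontractive* if it satisfies (1) for all $x,y$.

**Definition 3.** An *$N$-evaluation algorithm* chooses at most $N$ points in succession, receives the exact value of the unknown map at each, and then outputs a point. Each choice is an arbitrary measurable function of the earlier answers and of a random seed.

**Lemma 4** (see [10]; the deterministic case is in [9]). *There are constants $\lambda\ge1$, $\theta\in(0,1/3)$ and $c_0>0$ such that the following holds for all large $n$. For every $2^{c_0n}$-evaluation algorithm there is a map $f:[0,1]^n\to[0,1]^n$, $\lambda$-Lipschitzian in the maximum norm, such that with probability at least $7/8$ no evaluation point $x$ satisfies $\|f(x)-x\|_\infty\le3\theta$.*

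We call an evaluation of $f$ at such a point a *hit*. Until the proof of Theorem 11, $f$ is any $\lambda$-Lipschitzian self-map of $[0,1]^n$.

**Lemma 5** (see [14–16], respectively).

(a) *A Lipschitzian map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

(b) *There are $k$ four-wise independent uniform signs on a uniform probability space with $O(k^2)$ points.*

(c) *For every probability measure on $[-1,1]^D$ and $0<\gamma<1/2$, there is a list of $(D/\gamma)^{O(1)}$ points of the cube whose empirical measure is within $\gamma$ of it on every slab.*

The next lemma uses $f$ to avoid a small set in a Lipschitzian way. A set is *separated* if its points have mutual distances at least $\theta$ in the maximum norm.

**Lemma 6.** *Let $R\ge1$ be an integer. To each continuous $U:[0,1]^{nR}\to\mathbb R$ one can assign a point $p(U)\in[0,1]^{nR}$, computed with $R$ evaluations of $f$, such that:*

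(a) $\|p(U)-p(\tilde U)\|_\infty\le(\lambda R/\theta)^R\sup|U-\tilde U|$;

(b) *if $\{U>0\}$ contains no separated set of $2^R$ points and there is no hit, then $U(q)<1$ whenever $\|q-p(U)\|_\infty\le\theta$.*

*Proof.* Write $q=(q_1,\dots,q_R)$ with $q_j\in[0,1]^n$. Given $p_1,\dots,p_{j-1}$, put
$$u_j(q)=\max\Big\{1-U(q),\ \max_{l<j}\|q_l-p_l\|_\infty-\theta\Big\}.$$
For $j\le R$, define $c_j\in[0,1]^n$ by
$$c_{j,i}=\Big[\sup_Y\min_{q\in Y}\big(q_{j,i}-[Ru_j(q)/\theta-(R-j)]_+\big)\Big]_+,$$
where $Y$ runs over the separated sets of $2^{R-j}$ points. Put $p_j=f(c_j)$ and $p(U)=(p_1,\dots,p_R)$. Each round multiplies the Lipschitz constant by at most $\lambda R/\theta$, which proves (a).

Suppose that the conclusion of (b) fails at $q$. By downward induction we construct separated sets $Y_j$ of $2^{R+1-j}$ points on which $u_j\le(R+1-j)\theta/R$. Start with $Y_{R+1}=\{q\}$.

On $Y_{j+1}$ we have $u_j\le(R-j)\theta/R$ and $\|q_j-p_j\|_\infty\le2\theta$. Hence $c_{j,i}\ge p_{j,i}-2\theta$ for all $i$. Since there is no hit, $c_{j,i}>p_{j,i}+3\theta$ for some $i$. So there is a separated set $Y$ of $2^{R-j}$ points on which
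$$q_{j,i}>p_{j,i}+3\theta,\qquad u_j\le(R+1-j)\theta/R.$$
Then $Y_j=Y\cup Y_{j+1}$ is as required. Finally $U\ge1-\theta>0$ on $Y_1$, a contradiction. ∎

We now fix the parameters. Let $m$ be a large integer, and put
$$n=m^3,\quad g=2^{\lceil m\log^2m\rceil},\quad J=g^2,\quad B=J^4,\quad R=\lceil\log_2(4n^3)\rceil,\quad D=nR,$$
$$k=(J+1)D,\quad r=10^{-3},\quad \varepsilon=\frac{r}{8\sqrt D},\quad w=n^{-8},\quad b=n^{-9}.$$
We write $X\lesssim Y$ if $X\le\exp(C\log^2n)Y$ with an absolute constant $C$. Such a factor is only $g^{O(1/m)}$. The symbol $\Delta$ denotes the difference between two values of a variable, and a prime denotes an output.

Apply Lemma 5(c) to the uniform measure, and take the product with the space from Lemma 5(b). We obtain a uniform probability space $(\Omega,\mathbb P)$ with $g^{O(1)}$ points. It carries signs $\xi_1,\dots,\xi_k$ and a random vector $a\in[-1,1]^D$ satisfying
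$$\mathbb P\{|\langle a,v\rangle|\le u\}\le u/\|v\|_\infty+n^{-7}\qquad(v\ne0,\ u>0).\tag{3}$$
Let $Z=L^2(\Omega)$ and $Wt=\sum_jt_j\xi_j$. Then $W:\mathbb R^k\to Z$ is an isometry and $\mathbb E(Wt)^4\le3\|t\|^4$. Therefore
$$\|1_EWt\|^2\le\sqrt{3\mathbb P(E)}\,\|t\|^2\qquad(E\subset\Omega).\tag{4}$$
For $z\in Z$ define the 1-Lipschitzian functions
$$\nu(z)=\|\operatorname{dist}(z(\cdot),\mathbb Z)\|,\qquad\mu(z)=\|\min\{\operatorname{dist}(z(\cdot),\mathbb Z),w\}\|.$$
Call $z$ *clean* if $\nu(z)\le1/n$. Since $\mu\le\nu\le\mu/w$, every $z$ with $\mu(z)\le b$ is clean.

For $0<\delta\le1/10$ and $\phi\in[1/4,3/4]$, let $\Theta_{\delta,\phi}$ be the piecewise linear function with $\Theta_{\delta,\phi}(x+1)=\Theta_{\delta,\phi}(x)+1$ and nodes
$$(-\delta,-\delta),\quad(\delta,\delta),\quad(\phi-\delta,2\delta),\quad(\phi+\delta,1-2\delta).$$
Its slopes lie in $[\delta,1/\delta]$, it is $1/\delta$-Lipschitzian in $\phi$, and it fixes all points within $\delta$ of $\mathbb Z$. Moreover,
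$$\operatorname{dist}(x-\phi,\mathbb Z)>\delta\ \Longrightarrow\ \operatorname{dist}(\Theta_{\delta,\phi}(x),\mathbb Z)\le2\delta.\tag{5}$$
We apply it pointwise on $\Omega$, allowing $\phi$ to depend on the point.

**Lemma 7** (cleaners). *There are bijections $C_\alpha:(v,z)\mapsto(v',z')$ of $\mathbb R^D\times Z$, with strength $\alpha\in[0,1]$ and $C_0=I$, such that:*

(a) *$C_\alpha$ and $C_\alpha^{-1}$ have Lipschitz constants $\lesssim1$, jointly with $\alpha$;*

(b) *$\|v'-v\|\le r/8$ and $\mu(z')=\mu(z)$;*

(c) *if $\alpha=1$, $\|v\|\le\theta\varepsilon$, and none of the $R$ evaluations of $f$ used is a hit, then $z'$ is clean.*

*Proof.* For $q\in[0,1]^D$ let $\phi(q)=\frac12+\langle a,q\rangle/(4D)$. Put
$$\eta(x)=\min\{1,[2-\operatorname{dist}(x,\mathbb Z)/w]_+\},\qquad U_z(q)=2n^3\,\mathbb E\,\eta(z-\phi(q))-1,$$
and define
$$v'=v+\alpha\varepsilon p(U_z),\qquad q=\operatorname{proj}_{[0,1]^D}(v'/\varepsilon),\qquad z'=(1-\alpha)z+\alpha\Theta_{w,\phi(q)}(z).$$
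The last map is pointwise increasing with slope at least $w$. So we can recover $z$ from $(v',z')$, and then $v$. Since $z\mapsto U_z$ is $2n^3/w$-Lipschitzian, Lemma 6(a) gives (a). Part (b) follows from the choice of $\varepsilon$ and from the fact that the last map fixes all points within $w$ of $\mathbb Z$.

If $U_z(q)>0$, the event $E_q=\{\operatorname{dist}(z-\phi(q),\mathbb Z)<2w\}$ has probability greater than $1/(2n^3)$. If $\|q-\tilde q\|_\infty\ge\theta$, then (3) gives
$$\mathbb P(E_q\cap E_{\tilde q})\le16Dw/\theta+n^{-7}=o(n^{-6}).$$
Recall that $4n^3\le2^R\le8n^3$. For $2^R$ separated points of $\{U_z>0\}$, Bonferroni's inequality would give the union of these events probability at least $2-o(1)$. This is impossible, so Lemma 6(b) applies.

Under the assumptions of (c), it follows that $\mathbb P\{\operatorname{dist}(z-\phi(q),\mathbb Z)\le w\}<n^{-3}$. By (5), $\nu(z')^2\le4w^2+n^{-3}\le n^{-2}$. ∎

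The next map exchanges a vector $t\in\mathbb R^k$, called the *wire*, with a vector stored in a clean element of $Z$. The exchange is exact, which is what allows us to treat exact evaluations.

**Lemma 8** (gates). *There is a 2-Lipschitzian map $\zeta:Z\to\mathbb R^k$ with $\|\zeta(z)\|\le\min\{2\nu(z),16r\}$ and*
$$\zeta(z+Wu)=\zeta(z)+u\qquad(\nu(z)\le7r,\ \|u\|\le r).\tag{6}$$
*There are also bijections $G_\alpha:(t,z)\mapsto(t',z')$ of $\mathbb R^k\times Z$, with strength $\alpha\in[0,1]$ and $G_0=I$, such that:*

(a) *for both $G_\alpha$ and $G_\alpha^{-1}$ we have $\|t'-t\|\le1/2$ and, with an absolute constant $C$,*
$$\|\Delta t'\|\le\|\Delta t\|+C(\|\Delta z\|+|\Delta\alpha|),\qquad\|\Delta z'\|\le C(\|\Delta t\|+\|\Delta z\|+|\Delta\alpha|);$$

(b) *if $z$ is clean, then $\|t'\|\le\|t\|+2/n$, and $\bar z=z-W\zeta(z)$ satisfies*
$$G_1(t,\bar z+Wu)=(-u,\bar z+Wt)\qquad(\|t\|,\|u\|\le r).\tag{7}$$
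*In particular, $G_1(t,z)=(-\zeta(z),\bar z+Wt)$ for $\|t\|\le r$.*

*Proof.* Let $\psi$ be the 1-periodic function equal to $x$ on $[-1/4,1/4]$ and to $1/2-x$ on $[1/4,3/4]$. For $\nu(z)\le8r$ and $\|u\|\le16r$, put
$$\Phi_z(u)=u+W^*\psi(z-Wu).$$
This map is piecewise affine in $u$, with derivative $2W^*1_EW$, where $\mathbb P(E)\le16\nu(z-Wu)^2\le(96r)^2$. By (4), it is a $1/2$-contraction. Also $\|\Phi_z(0)\|\le\nu(z)$. So it has a unique fixed point $\zeta(z)$ in the ball, and $\|\zeta(z)\|\le2\nu(z)$.

As $\Phi_z$ is 1-Lipschitzian in $z$, the map $\zeta$ is 2-Lipschitzian. Uniqueness gives (6). Extend $\zeta$ to $Z$ by Lemma 5(a), and project its values onto the ball of radius $16r$.

Let $\pi$ be the projection of $\mathbb R^k$ onto the ball of radius $r$, and set
$$\chi(z)=\min\{1,[7r-\nu(z)]_+/(4r)\},\qquad V_t(z)=z+\alpha\chi(z)W\pi(t).$$
Since $V_t-I$ is $1/4$-Lipschitzian, $V_t$ is invertible. Both $V_t$ and $V_t^{-1}$ have absolute Lipschitz constants, jointly with $t$ and $\alpha$. Define
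$$t'=t-\alpha\zeta(V_tz),\qquad z'=V_{-t'}^{-1}V_tz.$$
Then $G_\alpha^{-1}=\iota G_\alpha\iota$, where $\iota(t,z)=(-t,z)$. By (6),
$$t'=t-\alpha^2\chi(z)\pi(t)-\alpha\zeta(z).$$
For $0\le\beta\le1$ the map $I-\beta\pi$ is nonexpansive and fixes $0$. This proves (a) and the first assertion of (b).

If $z$ is clean, then $\zeta(\bar z)=0$ and $\nu(\bar z)\le2r$. For $\alpha=1$ it follows that
$$V_t(\bar z+Wu)=\bar z+W(t+u)=V_u(\bar z+Wt).$$
The value of $\zeta$ at this point is $t+u$, which gives (7). ∎

Applying a map $\Phi$ *at scale $h$* means applying $X\mapsto h\Phi(X/h)$. This preserves Lipschitz constants in $X$ and multiplies the sensitivity to a parameter by $h$.

Consider a wire $t=(v_0,\dots,v_J)$ with $v_j\in\mathbb R^D$, and blocks $z_0,\dots,z_J,y_0,\dots,y_{g-1}\in Z$. We write $\|\cdot\|_1$ for the sum of the norms of the blocks, counting the wire as one block. Put $r_i=n^{i-g}$ for $0\le i<g$, and define two maps.

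* $\Sigma$ applies $G_1$ to $(t,y_i)$ at scale $r_i$, for $i=g-1,\dots,0$ in this order.
* $Q_s$, for $s\in\mathbb R$, first applies a cleaner to $(v_j,z_j)$ at scale $2^{-j}$ for every $j=0,\dots,J$. It then applies a gate to $(t,z_j)$ at scale $2^{-j}$, for $j=1,\dots,J$ in this order.

All strengths in $Q_s$ are zero for $s\le2b/3$. As $s$ increases from $2b/3$, they rise linearly to one, one after another, in the order
$$\text{cleaner }J,\ \text{gate }J,\ \text{cleaner }J-1,\ \text{gate }J-1,\ \dots,\ \text{gate }1,\ \text{cleaner }0.$$
A strength with index $j$ rises over an interval of length $2^{-j}b/12$. Thus all strengths equal one at $s=b$. Put
$$M_s=\Sigma^{-1}Q_s\Sigma.$$

**Lemma 9.** *The bijection $M_s$ preserves $\mu(z_0)$, moves the wire by at most 2, and is the identity for $s\le2b/3$. Moreover:*

(a) *if $e$ is $|\Delta s|$ plus the $\|\cdot\|_1$-change of the input, then $\|\Delta z_0'\|\lesssim e$, and the $\|\cdot\|_1$-change of the output is $\lesssim Be$;*

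(b) *if $e'$ is the $\|\cdot\|_1$-change of the outputs other than $z_0'$, then each input block changes by $\lesssim|\Delta s|+\|\Delta z_0'\|+Be'$;*

(c) *if $1\le j\le J$, the wire enters $Q_s$ with norm at most $\theta\varepsilon2^{-j}$, and there is no hit, then it leaves $Q_s$ with norm at most $2^{1-j}$.*

*Proof.* The first sentence follows from Lemmas 7 and 8.

In Lemma 8(a), the coefficient of $\|\Delta t\|$ in the wire estimate is one. Along a chain of gates, changes in the wire are therefore added and never amplified. Hence each of the four layers of $M_s$ ($\Sigma$, the cleaners, the gates, $\Sigma^{-1}$), and each inverse layer, has Lipschitz constant $\lesssim J$ in $\|\cdot\|_1$, jointly with $s$. This gives both bounds involving $B$.

After $\Sigma$ the wire has changed by $\lesssim e$. The block $z_0'$ is produced from this wire and $z_0$ by one cleaner. This proves (a).

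For (b), it remains to vary $z_0'$ alone, or $s$ alone within one of the intervals above. In the first case, only cleaner 0 is affected in $Q_s^{-1}$. In the second case, only one strength varies. If it belongs to gate $j$, then gates $J,\dots,j+1$ are inverted first and are unaffected, while gates $j-1,\dots,1$ are identities. So only the wire and $z_j$ change, each by $\lesssim|\Delta s|$.

The inverse cleaners form a direct product, whose Euclidean Lipschitz constant is $\lesssim1$. Thus, in all cases, $Q_s^{-1}$ changes each block by $\lesssim|\Delta s|+\|\Delta z_0'\|$. By Lemma 8(a), this remains true after $\Sigma^{-1}$.

For (c), we may assume $Q_s\ne I$. Let $l$ be the least index of a cleaner of positive strength. Gates with index below $l$ are identities. After the cleaners, the wire has norm at most
$$\theta\varepsilon2^{-j}+r2^{-l}/4.$$
If $l\ge j$, the gates add at most $2^{-j}$, and we are done.

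Let $l<j$. By Lemma 7(c), every gate of positive strength and index at most $j$ meets a block that is clean at its scale. Gate $l$, if present, adds at most $2^{1-l}/n$ to the norm. So the wire enters gate $l+1$ with norm at most $r2^{-l-1}$. For $i=l+1,\dots,j$, gate $i$ has strength one, and by Lemma 8(b) the wire leaves it with norm at most $2^{1-i}/n\le r2^{-i-1}$. The remaining gates add at most $2^{-j}$. ∎

## 3. Main Results

We first describe the idea. Cleaner 0 keeps $z_0'$ near the integers unless the wire is large. The wire is supplied by the blocks $y_i$, which we scramble with secret keys. While $y_i$ is clean, (7) hides all later blocks. To keep $y_i$ clean after its key is known, we apply a smaller copy of the whole construction to it. Only one copy acts at any point, so the copies can share their coordinates. Each level of recursion multiplies the cost by $g$, but the distortion by only $g^{O(1/m)}$.

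Fix $r_g\lesssim1$ that is at least $2/r$ and at least twice the constant implicit in Lemma 9(b). Put $\delta=(b/(12r_g))^2$. A *key* is an element of $[1/4,3/4]^\Omega$. Let
$$X_0=\{0\},\qquad X_\ell=Z^{g+1}\times Z^J\times X_{\ell-1}.$$

**Construction 10.** We define maps $\Lambda_\sigma$ of $Z\times X_\ell$, of *depth* $\ell$, with a parameter $\sigma\in\mathbb R$. At depth 0 the map is the identity. A map of depth $\ell\ge1$ has keys $\phi_0,\dots,\phi_g$ and $g$ *children*, numbered $0,\dots,g-1$. The children are maps of depth $\ell-1$, each with separate keys. All maps use the same $f$.

Write the input as $(z_0,x)$ with $x=(y_0,\dots,y_g,z_1,\dots,z_J,\tilde x)$.

1. Apply $\Theta_{\delta,\phi_i}$ to $y_i$ at scale $r_i$, for $0\le i\le g$.
2. Put $s=\min\{b,\ \sigma,\ \mu(z_0),\ 2b-\nu(y_g/r_g)\}$. For $i<g$, put $\mu_i=\mu(y_i/r_i)$ and
$$\sigma_i=r_i^{-1}\min\Big\{s-\tfrac b3,\ \min_{i<l<g}r_l\big(\tfrac b3-\mu_l\big)\Big\}.$$
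3. For $i=0,\dots,g-1$, apply child $i$ with parameter $\sigma_i$ to $(y_i,\tilde x)$ at scale $r_i$.
4. Put $t=r_g\zeta(y_g/r_g)$. Apply $M_s$ to $(t,z_0,\dots,z_J,y_0,\dots,y_{g-1})$, obtaining a wire $t'$. Add $W(t'-t)$ to $y_g$.
5. Apply the inverses of the maps of Step 1.

**Theorem 11.** *There is $c>0$ such that the following statements hold for all sufficiently large $d$ and all $N\le d^{\,c\log d/(\log\log d)^2}$.*

(a) *For every $N$-evaluation algorithm there is a bijection $F$ of $\mathbb R^d$ with*
$$\|x-y\|\le\|Fx-Fy\|\le d\|x-y\|\qquad(x,y\in\mathbb R^d)\tag{8}$$
*such that, with probability at least $3/4$, the output $\hat x$ satisfies $\|F\hat x\|>\frac12\|F0\|$.*

(b) *Let $\kappa>1$, $L=1+2d/(\kappa-1)$, $H_1=H_2=\mathbb R^d$ and $A=T=I$. For every $N$-evaluation algorithm there is an $L$-Lipschitzian $\kappa$-pseudocontraction $S$ such that Problem 1 has a unique solution $x^\dagger$ and, with probability at least $3/4$,*
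$$\|\hat x-S\hat x\|>\tfrac12\|S0\|\ge\frac{\|x^\dagger\|}{\kappa-1}.$$

*Proof.* The proof has four parts:

(i) the maps of Construction 10 are bi-Lipschitz bijections;

(ii) their values do not depend on keys that are not yet due to be disclosed;

(iii) statement (a) holds;

(iv) statement (b) holds.

*Proof of (i).* We prove the following by induction on $\ell$. The map $\Lambda_\sigma$ is a bijection that preserves $\mu(z_0)$. It depends on $\sigma$ only through $\min\{\sigma,b\}$, and it fixes every point with $\min\{\sigma,\mu(z_0)\}\le b/3$. Moreover, for some $1\le K\lesssim1$ independent of $\ell$, $f$ and the keys,
$$\|\Delta z_0'\|+B^{-1}\|\Delta x'\|_1\le K^\ell e,\qquad e=|\Delta\sigma|+\|\Delta z_0\|+\|\Delta x\|_1,\tag{9}$$
$$\|\Delta z_0\|+\|\Delta x\|_1\le BK^\ell e',\qquad e'=|\Delta\sigma|+\|\Delta z_0'\|+B\|\Delta x'\|_1.\tag{10}$$
Depth 0 is trivial. At depth $\ell\ge1$, Steps 3 and 4 are identities when $s\le b/3$. So only bijectivity and the two estimates need proof.

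Regard $s$ as a free parameter in Step 3. By induction, this step is a bijection preserving every $\mu_i$. On the closed set where $\mu_i\ge b/3\ge\mu_l$ for all $i<l<g$, only child $i$ can act. On the closed set where all $\mu_i\le b/3$, no child acts. These sets are invariant and cover the space. Also
$$r_i|\Delta\sigma_i|\le|\Delta s|+\max_{l<g}\|\Delta y_l\|,$$
and the same holds with outputs in place of inputs. Hence, on each of these sets, the inputs and outputs of Step 3 satisfy
$$\sum_{i<g}\|\Delta y_i'\|+B^{-1}\|\Delta\tilde x'\|_1\le3K^{\ell-1}\Big(|\Delta s|+\sum_{i<g}\|\Delta y_i\|+\|\Delta\tilde x\|_1\Big),\tag{11}$$
$$\sum_{i<g}\|\Delta y_i\|+\|\Delta\tilde x\|_1\le3BK^{\ell-1}\Big(|\Delta s|+\max_{i<g}\|\Delta y_i'\|+B\|\Delta\tilde x'\|_1\Big).\tag{12}$$
A segment covered by finitely many closed sets can be divided into finitely many pieces, each with both endpoints in one of the sets. So (11) and (12) hold globally.

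In Steps 1 and 2, the blocks and $s$ change by $\lesssim e$. By (11) and Lemma 9(a), the left side of (9) is $\lesssim K^{\ell-1}e$. Here we use that $\tilde x$ is not touched after Step 3.

We next invert Steps 2–4. Given a prospective output of Step 4, put $t'=r_g\zeta(y_g'/r_g)$. For each real $s$, let $t(s)$ be the wire obtained by applying $M_s^{-1}$, and let $y(s)=y_g'+W(t(s)-t')$. Consider the equation
$$s=\min\{b,\ \sigma,\ \mu(z_0'),\ 2b-\nu(y(s)/r_g)\}.\tag{13}$$
By Lemma 9(b) and the choice of $r_g$, its right side is a $1/2$-contraction in $s$. So it has exactly one solution.

Preimages correspond exactly to solutions of (13). For $s\le0$ this is clear, since Steps 3 and 4 are identities. For $s>0$, either Step 2 or (13) shows that the block $y_g$ before Step 4 satisfies $\nu(y_g/r_g)<2b$. Since the wire moves by at most $2\le rr_g$, (6) shows that the relations
$$t=r_g\zeta(y_g/r_g)\qquad\text{and}\qquad t'=r_g\zeta(y_g'/r_g)$$
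are equivalent. This gives the correspondence, so $\Lambda_\sigma$ is a bijection.

For fixed $s$, Lemma 9(b) shows that the right side of (13) changes by $\lesssim e'$. Hence its solution satisfies $|\Delta s|\lesssim e'$. By Lemma 9(b) again, each block $y_i$ or $z_j$ before Step 4 changes by $\lesssim e'$. There are at most $B$ such blocks. By (12), the left side of (10) is $\lesssim BK^{\ell-1}e'$. Taking $K$ larger than the two implicit constants completes the induction.

*Proof of (ii).* We assign a *date* to each key. At depth $\ell$, the key $\phi_i$ has date $ig^{\ell-1}$. A key that has date $\tau'$ within child $i$ receives the date $ig^{\ell-1}+\tau'$. There are at most $3g^\ell$ keys, and their dates lie in $[0,g^\ell]$.

Each key $\phi$ is associated with a fixed multiple $y$ of one block of the original input. For $\phi_i$ this is $y_i/r_i$. For the keys of child $i$, apply the same rule to $\tilde x/r_i$. Call the input *generic* for $\phi$ if
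$$\mathbb P\{\operatorname{dist}(y-\phi,\mathbb Z)\le\delta\}\le8\delta.$$
In that case (5) gives
$$\nu(\Theta_{\delta,\phi}y)\le\sqrt{4\delta^2+2\delta}\le2\sqrt\delta=b/(6r_g).\tag{14}$$

**Claim.** *Let $\ell\ge1$ and let $0\le\tau<g^\ell$ be an integer. Suppose that two systems of keys agree at all dates $\le\tau$. Suppose that an input is generic, in both systems, for all keys of date $\ge\tau$, and that evaluating $\Lambda_\sigma$ with the first system produces no hit. Then the two outputs coincide. If $\sigma\ge b$, the output block $z_0'$ is clean.*

We use induction on $\ell$. Write $\tau=ig^{\ell-1}+\tau'$ with $0\le\tau'<g^{\ell-1}$. Estimate (14) applies to $y_{i+1},\dots,y_g$, which we call the hidden blocks. It has three consequences in both systems:

* $s=\min\{b,\sigma,\mu(z_0)\}$;
* the children with index above $i$ do not act;
* the terms contributed by hidden blocks to $\sigma_0,\dots,\sigma_i$ are at least $nb/6\ge b$, and so have no effect.

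We first show that Step 3 gives the same $y_0,\dots,y_i,\tilde x$ in both systems, and that it leaves $y_i/r_i$ clean if $s\ge2b/3$.

If $\mu_i\le b/3$, then $y_i/r_i$ is clean and unchanged. Only a child with index below $i$ can act, and all its keys have dates at most $\tau$.

If $\mu_i>b/3$, then the input is not generic for $\phi_i$. Hence $\tau'>0$, and in particular $\ell\ge2$. Only child $i$ can act, and the induction hypothesis applies to it with $\tau'$. Since $s\ge2b/3$ implies $\sigma_i\ge b$, the assertion about Step 3 follows.

If $s\le2b/3$, Step 4 is the identity, so the outputs coincide. Suppose $s>2b/3$. By (14), the wire starts with norm at most $b/3\le rr_{g-1}$. By Lemma 8(b) and (14), it leaves the gate of each hidden block $y_l$ with norm at most $br_l/3\le rr_{l-1}$. It therefore reaches the gate of $y_i$ with a value $t_*$ satisfying $\|t_*\|\le rr_i$. By (7), this gate produces
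$$\big(-r_i\zeta(y_i/r_i),\ \bar y+Wt_*\big),\qquad\text{where }\bar y=y_i-r_iW\zeta(y_i/r_i).$$
The value $t_*$ may differ between the two systems, but the outgoing wire does not. So the two computations coincide until the wire returns to this gate.

The gates of $y_{i-1},\dots,y_0$ move the wire by at most $r_i/n$ in total. Choose $j$ with $rr_i/8<2^{-j}\le rr_i/4$. Then $1\le j\le J$. Since $\sqrt D=o(n)$, the wire enters $Q_s$ with norm at most
$$3r_i/n\le\theta\varepsilon2^{-j}.\tag{15}$$
By Lemma 9(c), it leaves $Q_s$ with norm at most $rr_i/2$. It returns to the gate of $y_i$ with a value $u$ satisfying $\|u\|\le rr_i/2+r_i/n\le rr_i$. By (7), the inverse gate maps
$$(u,\ \bar y+Wt_*)\quad\text{to}\quad(t_*,\ \bar y-Wu).$$
Thus the new $y_i$ does not involve $t_*$, and the wire is restored exactly. The remaining inverse gates restore the initial wire and the hidden blocks. In particular, nothing is added to $y_g$. Step 5 returns the hidden blocks to their original values, so the outputs coincide.

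Finally, let $\sigma\ge b$. If $\mu(z_0)\le b$, then $z_0'$ is clean because $\mu$ is preserved. Otherwise $s=b$, and $z_0'$ is clean by (15) and Lemma 7(c). This proves the claim.

*Proof of (iii).* Take depth $m$ and $\sigma=1$, and call the resulting map $\Lambda$. By (i), $\Lambda(0)=0$. The numbers $K^m$ and $B$ and the dimension of $Z\times X_m$ are all $g^{O(1)}$. By (9) and (10), both $\Lambda$ and $\Lambda^{-1}$ are $K_0$-Lipschitzian in the Euclidean norm, where $K_0=g^{O(1)}$ is independent of $f$ and the keys.

Choose an absolute $C_1$ such that the dimension and $K_0^2$ are at most $g^{C_1}$. Given $d$, take the largest $m$ with $g^{C_1}\le d$. Then $\log g$ is of order $\log d$, and $m$ is of order $\log d/(\log\log d)^2$. So $N+1\le g^m$ if $c$ is small enough.

Extend $\Lambda$ to $\mathbb R^d$ by the identity on the extra coordinates. Let $h$ be the point whose block $z_0$ is the constant function $1/2$ and whose other coordinates vanish. Put
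$$F=K_0(\Lambda-h).$$
This bijection satisfies (8), and $\|F0\|=K_0/2$. At any point $X$ where $z_0'$ is clean,
$$\|FX\|\ge K_0(1/2-1/n)>\tfrac12\|F0\|.\tag{16}$$

Fix an algorithm. Count its output as a last query, and number the queries $\tau=0,1,\dots$, so that $\tau<g^m$. Draw all coordinates of all keys independently and uniformly from $[1/4,3/4]$.

We define a simulated run. Answer query $\tau$ using the drawn keys of date $\le\tau$, and a substitute for each later key. The substitute takes values in $\{1/4,3/4\}$ and is chosen, coordinate by coordinate, so that the query is generic for it.

At most one child acts at each depth. Hence the simulated run evaluates $f$ at most
$$g^m\,m(J+1)R=2^{O(m^2\log^2m)}\le2^{c_0n}$$
times. It is a randomized algorithm for $f$, with the keys as part of its seed. By Lemma 4, we can fix $f$ so that it has no hit with probability at least $7/8$.

In the simulated run, query $\tau$ is independent of the drawn keys of date $\ge\tau$. For fixed $y$, the events $\operatorname{dist}(y(\omega)-\phi(\omega),\mathbb Z)\le\delta$, $\omega\in\Omega$, are independent and have probability at most $4\delta$. Also $|\Omega|\ge k\ge g^2$ and $1/\delta\lesssim1$. By Hoeffding's inequality, the query fails to be generic for a given such key with probability at most
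$$\exp(-32\delta^2|\Omega|)\le e^{-g}.$$
The total probability of these failures is at most $3g^{2m}e^{-g}<1/8$.

Thus, with probability at least $3/4$, the claim in (ii) applies to every query. On this event, induction on $\tau$ shows that the simulated run equals the true run with the drawn keys, and that (16) holds at the output. Averaging over the keys gives one fixed $F$ as required in (a).

*Proof of (iv).* Put $S=I-\frac2{\kappa-1}F$, so that evaluating $S$ is equivalent to evaluating $F$. By (8), $S$ is $L$-Lipschitzian. Its only fixed point is $x^\dagger=F^{-1}(0)$.

Let $v=(I-S)x-(I-S)y$. By (8), $\|x-y\|\le\frac{\kappa-1}2\|v\|$. Therefore
$$\|Sx-Sy\|^2=\|x-y\|^2-2\langle x-y,v\rangle+\|v\|^2\le\|x-y\|^2+\kappa\|v\|^2,$$
which is (1). Taking $x=x^\dagger$ and $y=0$ in the preceding bound on $\|x-y\|$ gives $\|x^\dagger\|\le\frac{\kappa-1}2\|S0\|$. Now (b) follows from (a). ∎

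**Remark 12.** Fix any $\kappa>1$. By Theorem 11(b), no algorithm reaches residual $\epsilon$ for all $L$-Lipschitzian $\kappa$-pseudocontractions using a number of evaluations polynomial in $d$, $L$ and $\operatorname{dist}(u,\Gamma)/\epsilon$. This already holds for $A=T=I$, where (2) gives such a bound for $\kappa=1$. In this sense, the coefficient 1 used in [4] is the largest possible. Whether the true cost for $\kappa>1$ is exponential in a power of $d$ remains open here.
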